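\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\safe}{\mathcal{S}_{\texttt{safe}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Sharp Improvement Directions for\\ Safe Continuing Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that cannot be restarted estimates policy gradients from its current state, although its objective is defined at the initial one. These estimates are known to be ascent directions while the true gradient exceeds a threshold. The available thresholds, however, can grow as $\kappa^2$, where $\kappa$ is the discounted time the system takes to forget its starting point. In this paper, we show that for policies with bounded Fisher information the correct order is $\kappa^{3/2}$. Our bound holds on general state spaces, needs no ergodicity, has no dimension factor, and has the best possible leading constant. We also prove that no learner without restarts can lower the worst-case threshold by more than an asymptotic factor of two, however long it runs. Finally, we give a single-trajectory algorithm that keeps every iterate feasible, improves the value of all states at once, and stops with a first-order residual of the optimal order $\kappa^{3/2}$.
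\end{abstract}

\section{Introduction}

Many systems that must operate safely, such as power networks or deployed robots, must also operate without interruption. When no model is available, a safety requirement can be imposed as a constraint of a reinforcement learning (RL) problem, which is then solved by gradient methods~\cite{safe}. Some of these methods keep all intermediate policies feasible~\cite{ni,mestres}. Yet they draw every rollout from the initial condition, and so rely on restarts.

Without restarts, each rollout begins where the previous one ended, and one must ask whether the resulting gradient still improves the original objective. Paternain, Bazerque, and Ribeiro~\cite{rkhs} answered this question for Gaussian policies in suitably chosen kernel spaces. For general parametrizations, the main theorem of Calvo-Fullana, Chamon, and Paternain~\cite{source} gives ascent whenever the true gradient exceeds a threshold proportional to the distance between two occupation measures. This threshold can be of order $\sqrt d\,\tau^2$, where $\tau$ is the mixing time and $d$ the number of parameters. More recently, Wang et al.~\cite{wang} bounded the error caused by sampling states from the stationary distribution of a finite ergodic system. Their bound, the best we know for that error, is also quadratic in the mixing time. The same mismatch produces an error floor in single-trajectory actor-critic methods~\cite{dong}. A related bias, measured against the average reward, was bounded earlier in terms of mixing properties and the derivative of the stationary distribution~\cite{baxter,bartlett}.

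This work determines the worst-case threshold. We show that a bound on the Fisher information of the policy, which holds for Gaussian and softmax policies with bounded features, reduces the threshold of~\cite{source} to order $\tau^{3/2}$ (Theorem~\ref{T:main}). The result is stated in terms of occupation measures, so it also covers systems that do not mix. We then prove that its exponent and leading constant are optimal, and that the exponent is a limit for every learner without restarts (Theorem~\ref{T:lower}). Lastly, we use it to learn safely along one trajectory, a question left open in~\cite{source}, down to the optimal order of accuracy (Theorem~\ref{T:safe}).

\section{Problem Formulation}

Consider a Markov decision process (MDP) with Borel state and action spaces $\calS$ and $\mathcal A$, a reward $r(s,a)\in[0,1]$, and a safe set $\safe\subseteq\calS$. Let $\gamma\in(0,1)$ be the discount factor and write $H=1/(1-\gamma)$. Actions are drawn from a density or mass function $\pi_\theta(a|s)$ with $\theta\in\mathbb R^d$, and $P$ denotes the induced kernel on $\calS$. For a starting state $z$, define
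\[
V_z(\theta)=\E_z\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad
U_z(\theta)=\E_z\sum_{t\ge0}\gamma^t\mathbf 1(s_t\in\safe).
\]
As in~\cite{safe,source}, the problem of interest is
\begin{equation}\label{E:problem}
\underset{\theta\in\mathbb R^d}{\text{maximize}}\ \ V_{s_0}(\theta)
\qquad\text{subject to}\ \ U_{s_0}(\theta)\ge c .
\end{equation}
By a union bound, a feasible policy leaves $\safe$ by time $T$ with probability at most $\gamma^{-T}(H-c)$.

For a multiplier $\lambda\ge0$, let $V_z^\lambda=V_z+\lambda U_z$. This is the value function of the reward $r_\lambda=r+\lambda\mathbf 1_{\safe}\in[0,1+\lambda]$, whose action-value function we denote by $Q^\lambda$. The Lagrangian of~\eqref{E:problem} has primal gradient $\nabla V^\lambda_{s_0}$ and dual gradient $U_{s_0}-c$. An agent whose $k$-th rollout starts at $s_k$ can estimate $\nabla V^\lambda_{s_k}$ and $U_{s_k}-c$ instead. To compare them, define the score $\psi=\nabla_\theta\log\pi_\theta$ and
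\[
\rho_z=(1-\gamma)\sum_{t\ge0}\gamma^tP^t(z,\cdot),\qquad
D_\lambda(s)=\E_{a}\big[Q^\lambda(s,a)\psi(s,a)\big],
\]
where $\E_a$ is the expectation over $a\sim\pi_\theta(\cdot|s)$. We assume the following at the parameter $\theta$ under consideration.

\begin{assumption}\label{A:fisher}
There is $G>0$ such that $\E_a\psi=0$ and $\E_a[\psi\psi^\top]\preceq G^2I$ in every state. Moreover, for all $z$ and $\lambda$, the policy gradient formula~\cite{sutton} holds:
\begin{equation}\label{E:pg}
\nabla V_z^\lambda=H\int D_\lambda\,d\rho_z .
\end{equation}
\end{assumption}

Formula~\eqref{E:pg} is also the starting point of~\cite{source}, where the factor $H$ is omitted. The Fisher bound follows from the common condition $\norm{\psi}\le G$, but it allows unbounded scores. It holds, for instance, for Gaussian policies with fixed covariance whose mean has a bounded Jacobian in $\theta$.

We measure the memory of the system by
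\[
\kappa_{z,z'}=H\norm{\rho_z-\rho_{z'}}_\TV,\qquad \kappa=\sup_{z,z'}\kappa_{z,z'}\le H,
\]
where $\norm{\rho-\rho'}_\TV=\sup_A|\rho(A)-\rho'(A)|$. In this notation, \cite[Theorem~1]{source} reads
\begin{equation}\label{E:old}
\big\langle\nabla V_z^\lambda,\nabla V_{z'}^\lambda\big\rangle\ge
\norm{\nabla V_z^\lambda}\Big(\norm{\nabla V_z^\lambda}-2\norm{D_\lambda}_{\infty,2}\kappa_{z,z'}\Big),
\qquad U_zU_{z'}\ge U_z(U_z-2\kappa_{z,z'}),
\end{equation}
with $\norm{D}_{\infty,2}^2=\sum_{i}\sup_s|[D(s)]_i|^2$.

\section{Improvement Directions}

A single action can change the return by an amount of order $\kappa$, so the primal threshold in~\eqref{E:old} can be of order $\kappa^2$. However, a trajectory cannot take such a consequential decision at every step, because the variances of successive decisions add up and their sum is limited. Our main result makes this precise.

\begin{theorem}\label{T:main}
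Let Assumption~\ref{A:fisher} hold and set $\beta=(1+\gamma\kappa)/H\in(0,1]$. For $z,z'\in\calS$ and $\lambda\ge0$, define
\begin{equation}\label{E:eps}
\varepsilon_{z,z'}=\min\Big\{(1+\lambda)\,G\,(2-\beta)(1+\gamma\kappa)\sqrt{\kappa_{z,z'}},\ \ 2\norm{D_\lambda}_{\infty,2}\kappa_{z,z'}\Big\}.
\end{equation}
Then $\norm{\nabla V_z^\lambda-\nabla V_{z'}^\lambda}\le\varepsilon_{z,z'}$ and $|U_z-U_{z'}|\le\kappa_{z,z'}$. Consequently,
\begin{subequations}\label{E:new}
\begin{align}
\big\langle\nabla V_z^\lambda,\nabla V_{z'}^\lambda\big\rangle&\ge
\norm{\nabla V_z^\lambda}\big(\norm{\nabla V_z^\lambda}-\varepsilon_{z,z'}\big),\label{E:primal}\\
(U_z-c)(U_{z'}-c)&\ge|U_z-c|\big(|U_z-c|-\kappa_{z,z'}\big).\label{E:dual}
\end{align}
\end{subequations}
\end{theorem}

The contribution is the first entry of the minimum. The second is the threshold of~\cite{source}, kept so that the theorem contains~\eqref{E:old}. Taking $z=s_0$ and $z'=s_k$, the gradient available to the agent is an ascent direction as soon as
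\[
\norm{\nabla V^\lambda_{s_0}}>2(1+\lambda)G(1+\kappa)\sqrt\kappa .
\]
The right-hand side involves neither $d$ nor the unknown function $Q^\lambda$. The dual inequality~\eqref{E:dual} is elementary. We record it because the sign of the dual step is that of $U-c$ rather than that of $U$.

The proof combines three classical ideas. The first is the filling scheme~\cite{rost}, also known through the exit frequencies of optimal stopping rules~\cite{lovasz}. It views each Jordan part of $H(\rho_z-\rho_{z'})$ as the occupation measure of a stopped trajectory. The second is the telescoping of variances along a trajectory~\cite{sobel,azar}, which has been combined with span bounds in~\cite{zurek}. The third is the Cauchy--Schwarz step of the sequential Cram\'er--Rao inequality~\cite{wolfowitz}. When $\kappa_{z,z'}=H$, our bound has the order $GH^{3/2}$ of the known Lipschitz constant of the value function~\cite{yuan}.

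\begin{proof}
Let $\mu=H(\rho_z-\rho_{z'})$ and let $\mu=\mu^+-\mu^-$ be its Jordan decomposition. Both parts have mass $\kappa_{z,z'}$. Write $\zeta=\kappa_{z,z'}/H$ and note that $\zeta\le\kappa/H\le\beta$. We rely on two lemmas.

\begin{lemma}\label{L:fill}
There is a nonnegative measure $\nu$ of mass $1-\zeta$ such that
\begin{equation}\label{E:fill}
\nu=\delta_z+\gamma\mu^+P-\mu^+=\delta_{z'}+\gamma\mu^-P-\mu^- .
\end{equation}
\end{lemma}

\begin{proof}
The definition of $\rho_z$ gives $\mu=\delta_z-\delta_{z'}+\gamma\mu P$, so the two expressions in~\eqref{E:fill} agree. Choose a set $A$ with $\mu^+(A^c)=\mu^-(A)=0$. The first expression is nonnegative on subsets of $A^c$, and the second on subsets of $A$. The total mass is $1-(1-\gamma)\kappa_{z,z'}$.
\end{proof}

Next, normalize by setting
\[
\bar r=\frac{r_\lambda}{1+\lambda},\qquad q=\frac{Q^\lambda}{(1+\lambda)H},\qquad v(s)=\E_a\,q(s,a).
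\]
These functions take values in $[0,1]$. Let $\sigma^2(s)=\E_a[(q(s,a)-v(s))^2]$.

\begin{lemma}\label{L:var}
It holds that $\int\sigma^2d\mu^\pm\le\beta^2(2-\beta)^2/4$.
\end{lemma}

\begin{proof}
Since $v(s)=\int\E_a\bar r\,d\rho_s$, any two values of $v$ differ by at most $\kappa/H$. Hence $v$ takes values in an interval $[x,x+\kappa/H]\subseteq[0,1]$. With $\bar v(s,a)=\E[v(s_1)\mid s,a]$, the Bellman equation is
\begin{equation}\label{E:bellman}
q=(1-\gamma)\bar r+\gamma\bar v .
\end{equation}
Thus $q$, and therefore $v$, takes values in $[\gamma x,\gamma x+\beta]\subseteq[0,1]$. Write this interval as $[\ell,1-u]$, where $\ell,u\ge0$ and $\ell+u=1-\beta$. Replacing $\bar r$ by $1-\bar r$ exchanges $\ell$ and $u$ and leaves $\sigma$ unchanged. We may therefore assume that $\xi=u-\ell\in[0,1-\beta]$.

Set $m=\ell+\beta(1+\xi)/2$. Then
\begin{align*}
m-\ell&=\tfrac12\beta(1+\xi),& m+\ell&=\tfrac12(2-\beta)(1-\xi),\\
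1-m-u&=\tfrac12\beta(1-\xi),& 1-m+u&=\tfrac12(2-\beta)(1+\xi).
\end{align*}
Define $f=(v-m)^2$ and the constants
\[
C_0=\tfrac14\beta^2(1+\xi)^2,\qquad C_1=\tfrac14\beta(2-\beta)(1-\xi^2).
\]
The four identities give $0\le f\le C_0$ and $m^2-\ell^2=(1-m)^2-u^2=C_1$.

For fixed $q\in[\ell,1-u]$, the map $y\mapsto(y-m)^2-(y-q)^2$ is affine. It is at most $C_1$ at $y=0$ and at $y=1$, hence on all of $[0,1]$. Also, \eqref{E:bellman} gives $\bar r-q=\gamma(\bar r-\bar v)$, so $\gamma(\bar r-\bar v)^2\ge(\bar r-q)^2$. Expanding the square of the convex combination~\eqref{E:bellman}, we obtain
\begin{align*}
(q-m)^2&=\gamma(\bar v-m)^2+(1-\gamma)\big[(\bar r-m)^2-\gamma(\bar r-\bar v)^2\big]\\
&\le\gamma(\bar v-m)^2+(1-\gamma)C_1 .
\end{align*}
Now average over the action. We have $\E_a(q-m)^2=\sigma^2+f$, and $\E_a(\bar v-m)^2\le Pf$ by Jensen's inequality. Therefore
\[
\sigma^2\le\gamma Pf-f+(1-\gamma)C_1 .
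\]
Integrating against $\mu^+$ and using Lemma~\ref{L:fill} yields
\[
\int\sigma^2d\mu^+\le\int f\,d\nu-f(z)+\zeta C_1\le(1-\zeta)C_0+\zeta C_1 .
\]
Since $C_1-C_0=\frac12\beta(1+\xi)(1-\beta-\xi)\ge0$ and $\zeta\le\beta$, the right-hand side is at most
\[
(1-\beta)C_0+\beta C_1=\tfrac14\beta^2\big[(2-\beta)^2-(1-\beta-\xi)^2\big]\le\tfrac14\beta^2(2-\beta)^2 .
\]
The argument for $\mu^-$ is the same, with $z'$ in place of $z$.
\end{proof}

We return to the theorem. For any unit vector $w$, Assumption~\ref{A:fisher} and the Cauchy--Schwarz inequality give
\[
w^\top D_\lambda(s)=(1+\lambda)H\,\E_a\big[(q-v)\,w^\top\psi\big]\le(1+\lambda)HG\sigma(s).
\]
By~\eqref{E:pg}, $\nabla V_z^\lambda-\nabla V_{z'}^\lambda=\int D_\lambda\,d\mu$. Applying Cauchy--Schwarz again, and then Lemma~\ref{L:var},
\[
\norm{\int D_\lambda\,d\mu}\le(1+\lambda)HG\sum_{\pm}\Big(\kappa_{z,z'}\int\sigma^2d\mu^\pm\Big)^{1/2}
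\le(1+\lambda)G\,H\beta(2-\beta)\sqrt{\kappa_{z,z'}} .
\]
As $H\beta=1+\gamma\kappa$, this is the first entry in~\eqref{E:eps}. The second follows from $\norm{D_\lambda(s)}\le\norm{D_\lambda}_{\infty,2}$. Furthermore, $|U_z-U_{z'}|=|\mu(\safe)|\le\kappa_{z,z'}$. Both inequalities in~\eqref{E:new} now follow from $\langle g,g'\rangle\ge\norm g(\norm g-\norm{g-g'})$.
\end{proof}

Theorem~\ref{T:main} does not require a stationary distribution. When the chain does mix, a standard estimate expresses the threshold in terms of the mixing time, uniformly in the discount factor.

\begin{proposition}\label{P:mix}
Let Assumption~\ref{A:fisher} hold. Suppose that $P$ has a stationary distribution $\mathfrak p$ and that $\sup_z\norm{P^\tau(z,\cdot)-\mathfrak p}_\TV\le1/4$ for an integer $\tau\ge1$. Then $\kappa\le2\tau$ and, for all $z,z'$,
\[
\varepsilon_{z,z'}\le9(1+\lambda)G\tau^{3/2},\qquad
\norm{\nabla V_z^\lambda-H\int D_\lambda\,d\mathfrak p}\le9(1+\lambda)G\tau^{3/2}.
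\]
\end{proposition}

\begin{proof}
The coefficient $\bar d(t)=\sup_{z,z'}\norm{P^t(z,\cdot)-P^t(z',\cdot)}_\TV\le1$ satisfies $\bar d(t+t')\le\bar d(t)\bar d(t')$~\cite[Chapter~4]{levin}. Since $\bar d(\tau)\le1/2$, we get $\kappa\le\sum_t2^{-\lfloor t/\tau\rfloor}=2\tau$. The first bound follows from $2(1+2\tau)\sqrt{2\tau}\le9\tau^{3/2}$. For the second, average over $z'\sim\mathfrak p$ and use $\int\rho_{z'}\,\mathfrak p(dz')=\mathfrak p$.
\end{proof}

Up to the normalization by $H$, the second quantity is the mismatch studied in~\cite{wang}. That work assumes a bound on $\nabla\pi_\theta$ instead of the Fisher information. Bounded scores imply both conditions, and for such policies Proposition~\ref{P:mix} lowers the exponent from $2$ to $3/2$. The next example shows that the gain can decide whether ascent is certified at all.

\begin{example}
Take states $0,1,x_1,\dots,x_d$ and actions $0,1$, and let the next state equal the action. Let $r=\mathbf 1(s=1)$ and $\lambda=0$. Set $\pi_\theta(1|s)=\sin^2(\varphi_s+\theta_{i(s)}/2)$, where $i(x_j)=j$ and $i(0)=i(1)=1$. Choose $\varphi_s\in(0,\pi/2)$ so that at $\theta=0$ this probability is $p<1/2$ in state $0$, $1-p$ in state $1$, and $1/2$ elsewhere. Then $G=1$. With $b=V_1-V_0=1/(1-\gamma(1-2p))$, we have
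\[
\kappa=b,\quad \kappa_{x_1,0}=\tfrac{b+1}2,\quad D_0(x_j)=\tfrac{\gamma b}{2}e_j,\quad D_0(0)=D_0(1)=\gamma b\sqrt{p(1-p)}\,e_1 .
\]
For $z=x_1$ and $z'=0$, the threshold in~\eqref{E:old} equals $\sqrt d\,\gamma\kappa(\kappa+1)/2$. Let $p=H^{-3/4}$ and $H\to\infty$. Then $\nabla V_{x_1}=D_0(x_1)+\gamma HD_0(0)$ has norm of order $H^{11/8}$. The threshold in~\eqref{E:old} is of order $\sqrt d\,H^{12/8}$, so that bound is eventually negative. In contrast, $\varepsilon_{x_1,0}=O(H^{9/8})$, and~\eqref{E:primal} bounds the inner product below by $(1-O(H^{-1/4}))\norm{\nabla V_{x_1}}^2$.
\end{example}

\section{Limits of Learning Without Restarts}

It remains to decide whether a finer analysis, or a different algorithm, could do better. A \emph{learner without restarts} is any randomized rule that starts at $s_0$, chooses actions from its past observations for a finite or infinite time, and returns an output. It may know the reward, the policy class, and a list of two MDPs containing the true one. In this section $d=G=1$ and $\lambda=0$.

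\begin{theorem}\label{T:lower}
Let $1<b<H$ and $g(b)=b\sqrt{(b-1)(1-b/H)}$. Each of the following holds for suitable policy classes and MDPs with four states, two actions, and $\kappa\le1+b$.
\begin{enumerate}
\item[(i)] At $\theta=0$ there are states $z_\pm$ with $\kappa_{z_+,z_-}=b$ and $\nabla V_{z_\pm}=\pm g(b)$.
\item[(ii)] For each $\alpha\in(0,1/2)$ there are two MDPs with $|\nabla V_{s_0}(0)|=(1-2\alpha)\gamma g(b)$ and the following property. Every learner without restarts, in one of them, returns with probability at least $\alpha$ a direction $w$ with $w\,\nabla V_{s_0}(0)\le0$.
\item[(iii)] If $4\le b\le H/2$, there are two MDPs in which the bounds on $G$ and $\kappa$ hold for all $\theta$, with the following property. Every learner without restarts, in one of them, returns with probability at least $1/4$ a parameter $\hat\theta$ with $|\nabla V_{s_0}(\hat\theta)|\ge\gamma b^{3/2}/16$.
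\end{enumerate}
\end{theorem}

In case (i), inequality~\eqref{E:primal} fails for any threshold below $2g(b)$, while~\eqref{E:eps} is at most $2(b+2)\sqrt b$. The ratio of these numbers tends to one as $b\to\infty$ and $b/H\to0$. Hence both the exponent $3/2$ and the constant $2$ are optimal. In the same regime, (ii) shows that no learner can find ascent directions with vanishing error probability for all gradients larger than $C\kappa^{3/2}$ if $C<1$. Using the gradient at the current state is thus optimal to within a factor of two.

\begin{proof}
The states are $s_0,z_+,z_-$, and $o$. The reward is one at $z_\pm$ and zero elsewhere, and $o$ is absorbing. At $z_\pm$, one action stays and the other moves to $o$. In the MDP $M_\pm$, the state $s_0$ moves to $z_\pm$ with probability $1-\alpha$ and to $z_\mp$ with probability $\alpha$, whatever the action. The policy depends on $\theta$ only through the probabilities $p_\pm(\theta)$ of leaving $z_\pm$. We specify these through the values
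\[
b_\pm(\theta)=V_{z_\pm}(\theta)=\frac1{1-\gamma+\gamma p_\pm(\theta)}\in(1,H).
\]
We have $\gamma p_\pm=(1-b_\pm/H)/b_\pm$, $\gamma(1-p_\pm)=(b_\pm-1)/b_\pm$, and $\gamma p_\pm'=-b_\pm'/b_\pm^2$. The Fisher information at $z_\pm$ is therefore
\begin{equation}\label{E:fisher}
\frac{(p_\pm')^2}{p_\pm(1-p_\pm)}=\frac{(b_\pm')^2}{g(b_\pm)^2}.
\end{equation}
If $b_\pm\le b$, every $\rho_z$ gives mass at least $1-(1+b)/H$ to $o$, so $\kappa\le1+b$.

Conditioned on $s_1$, the output of a learner has the same law in $M_+$ and $M_-$. In both MDPs, each value of $s_1$ has probability at least $\alpha$. Thus, if two sets $B_+$ and $B_-$ cover all outputs,
\begin{equation}\label{E:test}
\mathbb P_{M_+}(B_+)+\mathbb P_{M_-}(B_-)\ge\alpha\sum_{z\in\{z_+,z_-\}}\big[\mathbb P(B_+\mid s_1=z)+\mathbb P(B_-\mid s_1=z)\big]\ge2\alpha .
\end{equation}

For (i) and (ii), take $b_\pm(\theta)=b\pm g(b)\theta$ near zero. By~\eqref{E:fisher}, $G=1$ at $\theta=0$. There, $\rho_{z_\pm}=(b/H)\delta_{z_\pm}+(1-b/H)\delta_o$, which gives (i). In $M_\pm$ we have $\nabla V_{s_0}(0)=\pm(1-2\alpha)\gamma g(b)$. Applying~\eqref{E:test} to $B_\pm=\{\pm w\le0\}$ gives (ii).

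For (iii), take $\alpha=1/4$, $\omega=\sqrt{b/2}$, and
\[
b_+(\theta)=\tfrac b4(3+\sin\omega\theta),\qquad b_-(\theta)=\tfrac b4(3+\cos\omega\theta).
\]
Then $b_\pm\in[b/2,b]$ and $g(b_\pm)^2\ge\frac{b^2}4\cdot\frac b4\cdot\frac12\ge(b_\pm')^2$, so $G=1$ is valid for all $\theta$. The gradients at $s_0$ in $M_+$ and $M_-$ are $\gamma b\omega/16$ times
\[
3\cos\omega\theta-\sin\omega\theta\qquad\text{and}\qquad\cos\omega\theta-3\sin\omega\theta,
\]
respectively. The squares of these factors sum to $10-6\sin2\omega\theta\ge4$, so one of them has magnitude at least $\sqrt2$. Hence the sets $B_\pm=\{\theta:|\nabla V_{s_0}(\theta)|\ge\gamma b^{3/2}/16\text{ in }M_\pm\}$ cover $\mathbb R$, and~\eqref{E:test} concludes the proof.
\end{proof}

The same MDP explains the role of Assumption~\ref{A:fisher}. With $p_\pm(\theta)=p\mp\theta$, the derivative of the policy is bounded by one, yet $\nabla V_{z_\pm}(0)=\pm\gamma b_\pm(0)^2$. A bound on $\nabla\pi_\theta$ alone therefore cannot give an exponent below $2$.

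One may also wonder whether the exponent $3/2$ is caused by rare actions or by absorption. It already appears for an ergodic single integrator with a Gaussian policy.

\begin{proposition}\label{P:gauss}
Let $s_{t+1}=s_t+ha_t$ on $\mathbb R/2\pi\mathbb Z$, with $h>0$, $a_t\sim\mathcal N(\theta,1)$, and $r(s,a)=(1+\sin s)/2$. Suppose that $\phi=e^{-h^2/2}\le\gamma$ and let $b=1/(1-\gamma\phi)$. Then $\kappa\le\sqrt3\,b$, the mixing time is at most $4b$, and at $\theta=0$ the antipodal states $0$ and $\pi$ satisfy
\[
\nabla V_0=-\nabla V_\pi\ge\tfrac12\gamma\phi\,b^{3/2}.
\]
\end{proposition}

\begin{proof}
The $j$-th Fourier coefficient of $P^t(z,\cdot)$ has modulus $\phi^{j^2t}$. When $\phi^{2t}\le1/3$, Cauchy--Schwarz and Parseval's identity bound the distance to the uniform law by
\[
\tfrac12\Big(2\sum_{j\ge1}\phi^{2j^2t}\Big)^{1/2}\le\tfrac12\Big(\frac{2\phi^{2t}}{1-\phi^{2t}}\Big)^{1/2}\le\tfrac{\sqrt3}2\phi^t .
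\]
Thus $\bar d(t)\le\sqrt3\phi^t$, an inequality that is trivial when $\phi^{2t}>1/3$. Summing with weights $\gamma^t$ gives $\kappa\le\sqrt3\,b$. Next, $1/b\le1-\phi^2\le h^2$, so the mixing time is at most $\lceil h^{-2}\ln12\rceil\le4b$. Finally,
\[
V_z(\theta)=\frac H2+\frac12\operatorname{Im}\frac{e^{iz}}{1-\gamma\phi e^{ih\theta}},\qquad
\nabla V_z(0)=\tfrac12\gamma\phi hb^2\cos z,
\]
and $h\ge b^{-1/2}$.
\end{proof}

\section{Learning Safely}

Theorem~\ref{T:main} holds for all pairs of states. A rollout from the current state therefore gives information about every other state, and this can be used to preserve feasibility while learning. We do so with a method of feasible directions~\cite{zoutendijk} based on the minimum-norm rule of multiobjective descent~\cite{fliege}.

A rollout starts at the current state and lasts $T$ steps, where $T$ is drawn independently with $\mathbb P(T>t)=\gamma^t$ for $t\ge0$. Let $\hat V$, $\hat U$, and $\Psi$ be the sums of the rewards, safety indicators, and scores along it. Algorithm~\ref{alg} uses only these quantities.

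\begin{algorithm}[ht]
\caption{Feasible directions without restarts}\label{alg}
\begin{algorithmic}[1]
\Require $\theta_0$, step size $\eta$, batch size $N$, tolerances $\bar\varepsilon$ and $\bar\kappa$
\For{$k=0,1,\dots$}
\State Run $N$ consecutive rollouts of $\pi_{\theta_k}$
\State Let $g_V$, $g_U$, $\bar U$ be the averages of $\hat V\Psi$, $\hat U\Psi$, $\hat U$
\State If $\bar U\ge c+3\bar\kappa$, set $\chi=0$; otherwise let $\chi\in[0,1]$ minimize $\norm{(1-\chi)g_V+\chi g_U}$
\State Set $w=(1-\chi)g_V+\chi g_U$
\State If $\norm w\le3\bar\varepsilon$, return $(\theta_k,\chi)$; otherwise set $\theta_{k+1}=\theta_k+\eta w/\norm w$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:safe}
Suppose that Assumption~\ref{A:fisher} and $\kappa\le\bar\kappa$ hold for all $\theta$, with a common $G$ and $1\le\bar\kappa\le H$. Suppose also that $\nabla V_z$ and $\nabla U_z$ are $L$-Lipschitz in $\theta$ for all $z$. Given $\alpha\in(0,1)$, set
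\[
\bar\varepsilon=4G\bar\kappa^{3/2},\quad
\eta=\min\Big\{\frac{\bar\varepsilon}L,\frac{\bar\kappa}{GH^2}\Big\},\quad
K=\Big\lfloor\frac{2H}{\eta\bar\varepsilon}\Big\rfloor+1,\quad
N=\Big\lceil\frac{3dKH^3}{\alpha\bar\kappa^3}\Big\rceil .
\]
With probability at least $1-\alpha$, Algorithm~\ref{alg} stops within $K$ iterations and the following hold simultaneously for all $z\in\calS$.
\begin{enumerate}
\item[(i)] Every update satisfies $V_z(\theta_{k+1})\ge V_z(\theta_k)+\eta\bar\varepsilon/2$ and $U_z(\theta_{k+1})\ge\min\{c,U_z(\theta_k)\}$.
\item[(ii)] The output $(\theta,\chi)$ satisfies $\norm{(1-\chi)\nabla V_z(\theta)+\chi\nabla U_z(\theta)}\le20G\bar\kappa^{3/2}$, and $\chi=0$ unless $U_z(\theta)<c+5\bar\kappa$.
\end{enumerate}
\end{theorem}

By (i), if the initial policy meets the safety constraint from some state, then so does every policy executed during learning. Part (ii) is an approximate Fritz John condition for~\eqref{E:problem}, with multiplier $\lambda=\chi/(1-\chi)$ when $\chi<1$. Its order cannot be improved without restarts. Indeed, declare all states safe in Theorem~\ref{T:lower}(iii) and take $\bar\kappa=1+b$ and $c\le H-5\bar\kappa$. Then $\chi=0$ is forced, and the residual is $|\nabla V_{s_0}|$.

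\begin{proof}
Consider a rollout from a state $x$, conditioned on the past. Clearly $\E\hat U=U_x$. A score has zero mean given all earlier rewards, so
\[
\E[\hat V\Psi]=\sum_{t\le t'}\gamma^{t'}\E_x[\psi(s_t,a_t)\,r(s_{t'},a_{t'})]=\sum_t\gamma^t\E_x[D_0(s_t)]=\nabla V_x .
\]
In the same way, $\E[\hat U\Psi]=\nabla U_x$. The scores are martingale differences and $\hat V,\hat U\le T$. Both gradient estimates thus have second moment at most $dG^2\E T^3\le6dG^2H^3$, and $\E\hat U^2\le2H^2$.

Within a batch, the estimates minus their conditional means are martingale differences. By Chebyshev's inequality, the three averaged errors are at most $\bar\varepsilon$, $\bar\varepsilon$, and $\bar\kappa$, except with probability at most
\[
\frac1N\Big(\frac{12dG^2H^3}{\bar\varepsilon^2}+\frac{2H^2}{\bar\kappa^2}\Big)\le\frac{3dH^3}{N\bar\kappa^3}\le\frac\alpha K .
\]
We work on the event, of probability at least $1-\alpha$, that no such failure occurs in the first $K$ iterations. Apply Theorem~\ref{T:main} with $\lambda=0$ to each of the rewards $r$ and $\mathbf 1_{\safe}$. Since $2G(1+\bar\kappa)\sqrt{\bar\kappa}\le\bar\varepsilon$, we obtain, for every $z$,
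\begin{equation}\label{E:errors}
\norm{g_V-\nabla V_z(\theta_k)}\le2\bar\varepsilon,\qquad
\norm{g_U-\nabla U_z(\theta_k)}\le2\bar\varepsilon,\qquad
|\bar U-U_z(\theta_k)|\le2\bar\kappa .
\end{equation}

Suppose that an update is made, so that $\norm w>3\bar\varepsilon$. We have $\langle g_V,w\rangle\ge\norm w^2$, because $w$ is either $g_V$ or the point of minimum norm on the segment from $g_V$ to $g_U$. By~\eqref{E:errors}, the derivative of $V_z$ along $w/\norm w$ is at least $\bar\varepsilon$. Hence $V_z$ increases by at least $\eta\bar\varepsilon-L\eta^2/2\ge\eta\bar\varepsilon/2$.

If $\bar U<c+3\bar\kappa$, then also $\langle g_U,w\rangle\ge\norm w^2$, and the same argument shows that $U_z$ increases. Otherwise $U_z(\theta_k)\ge c+\bar\kappa$. Since $\norm{\nabla U_z}\le GH^2$ by Assumption~\ref{A:fisher}, the step lowers $U_z$ by at most $\bar\kappa$. This proves (i).

As $V_z\in[0,H]$ and $K\eta\bar\varepsilon/2>H$, there cannot be $K$ updates. At termination, \eqref{E:errors} bounds the residual in (ii) by $\norm w+2\bar\varepsilon\le5\bar\varepsilon$. Finally, $\chi>0$ requires $\bar U<c+3\bar\kappa$, and then $U_z<c+5\bar\kappa$.
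\end{proof}

\section{Conclusions}

For policies with bounded Fisher information, giving up restarts costs a gradient error of order $\kappa^{3/2}$ in the worst case. We obtained this bound with its optimal leading constant, showed that no learner without restarts can improve its order, and reached that order along a single trajectory while preserving feasibility. The guarantee for the algorithm is local, and we have not tried to optimize its sample size. It also remains open whether some learner can close the factor of two between Theorem~\ref{T:main} and Theorem~\ref{T:lower}(ii).

\end{document}
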